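# When do quantum walks on random networks mix in polynomial time?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakraborty, Luh and Roland showed that the continuous-time quantum walk on an Erdős–Rényi network of $n$ nodes mixes in polynomial time when the average degree $d$ is as low as $\log^8 n$. We determine how far this condition can be relaxed. For the worst initial state, the threshold is $\sqrt{\log n}$, far below the connectivity threshold. If $2\le d=o(\log n)$, then with high probability the giant component has a node from which mixing to a fixed precision takes time at least $\exp[c(\log n/d)^2]$. This is superpolynomial for $d=o(\sqrt{\log n})$ and is $n^{\Omega(\log n)}$ for constant $d$. Conversely, if $C_0\sqrt{\log n}\le d\le n/2$ for a large constant $C_0$, then with high probability the walk mixes in polynomial time from every state. The same threshold decides whether the distinct eigenvalues of the adjacency matrix are polynomially separated.

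---

A quantum walk has no limit at large times, but its time-averaged distribution does [1]. The time needed to approach that limit is the *quantum mixing time*. It is sensitive to every gap in the spectrum of the network, since two nearly equal eigenvalues can keep a walker oscillating for a very long time.

Chakraborty, Luh and Roland [2] bounded this time for the Erdős–Rényi network $G(n,p)$. Their bounds are polynomial in $n$ and reach down to average degree $d=np=\log^8n$. They rest on lower bounds for eigenvalue gaps, due to Nguyen, Tao and Vu [3] for dense networks and to Lopatto and Luh [4] for $d\ge\log^{7+\varepsilon}n$. For sparser networks, Alt, Ducatez and Knowles [5] obtained polynomial spacing estimates for the $n^{\mu}$ extreme eigenvalues, with $\mu<1/24$. We know of no earlier polynomial bound on all gaps below the connectivity threshold $d=\log n$.

Repeated eigenvalues appear below that threshold. They do not by themselves slow the walk, because they are absorbed into the limiting distribution. This leaves open whether polynomial mixing persists down to constant degree.

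In this letter we show that it persists down to $d$ of order $\sqrt{\log n}$, and no further. An event holds *with high probability* (whp) if its probability is $1-o(1)$.

*Mixing of quantum walks:* Let $A$ be the adjacency matrix and, as in [2], take $A/d$ as the Hamiltonian. For an initial state $\psi_0$ and a node $f$, put
$$P_f(T)=\frac1T\int_0^T|\langle f|e^{-itA/d}|\psi_0\rangle|^2\,dt .$$
Let $T_{\rm mix}(\psi_0,\epsilon)$ be the least time after which $\sum_f|P_f(T)-P_f(\infty)|$ stays at most $\epsilon$.

Write $\Pi_\lambda$ for the eigenprojectors of $A$, and $\Delta_{\min}$ for the least distance between two *distinct* eigenvalues. Integrating and applying the Cauchy–Schwarz inequality gives the standard bound [1,2]
$$\sum_f|P_f(T)-P_f(\infty)|\le\sum_{\lambda\ne\lambda'}\frac{2d\,\|\Pi_\lambda\psi_0\|\,\|\Pi_{\lambda'}\psi_0\|}{T|\lambda-\lambda'|}\le\frac{2dn}{T\Delta_{\min}}.\tag{1}$$

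*Mixing time of quantum walks on sparse $G(n,p)$:* Our first result is the lower bound.

**Theorem 1.** *There are absolute constants $c,\epsilon_0>0$ such that, if $2\le d=o(\log n)$, then whp the giant component of $G(n,d/n)$ has a node $x$ with*
$$T_{\rm mix}(|x\rangle,\epsilon_0)\ge e^{c(\log n/d)^2}.$$
*Moreover, whp $\Delta_{\min}\le e^{-c(\log n/d)^2}$.*

The second shows that the resulting threshold has the correct order.

**Theorem 2.** *There are absolute constants $C_0,C$ such that, if $C_0\sqrt{\log n}\le d\le n/2$, then whp $\Delta_{\min}\ge n^{-C}$. Consequently, $T_{\rm mix}(\psi_0,\epsilon)\le n^{C+2}/\epsilon$ for all $\psi_0$ and all $\epsilon>0$.*

| Average degree | Worst-case mixing time at precision $\epsilon_0$ |
|---|---|
| constant $d\ge2$ | $n^{\Omega(\log n)}$ |
| $2\le d=o(\sqrt{\log n})$ | $n^{\omega(1)}$ |
| $C_0\sqrt{\log n}\le d\le n/2$ | $n^{O(1)}$ |

We outline the proofs here and give them in full in the Supplemental Material.

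A prescribed tree of bounded degree and size about $k=c\log n/d$ hangs from the giant component whp. Ordinary tunnelling through $k$ sites takes time $e^{O(k)}$, which is only polynomial. We therefore use two stages. The first half of our tree produces an eigenvalue within $O(2^{-k})$ of $1$. The second half is a row of $k$ resonators tuned to energy $1$, each of which then damps the wave by a factor of order $2^{-k}$. Two such trees exchange a walker only after time $2^{\Omega(k^2)}$. A third copy makes this conclusion independent of the rest of the network.

Raising an exponentially small error to a high power is Mignotte's device for producing close roots. Abrams, Landau, Pommersheim and Srivastava [6] used it to construct nonsymmetric $0$–$1$ matrices with gaps of this size.

For Theorem 2 we start, as in [3,4], by deleting a node. A very small gap forces the deleted row to be almost orthogonal to an eigenvector of the remaining network. There are about $n$ eigenvectors, so each must be excluded with probability $1-o(1/n)$. For $d<\log n$ this cannot be done directly, since the row is zero with probability about $e^{-d}>1/n$. We overcome this in three steps.

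1. An approximate eigenvector that is not confined to nodes of low degree has linearly many well-separated entries.
2. Many nodes have a neighbour at which the relevant eigenvector takes an uncommon value. For such rows, step 1 gives the probability $O(1/(n\sqrt d))$.
3. Nodes of low degree form clusters of size $O(\log n/d)$. Arithmetic estimates handle them at a cost of $n^{o(1)}\exp[O((\log n/d)^2)]$, which has the same form as the bound in Theorem 1.

*Discussion:* For $2\le d\le\sqrt{\log n}$, the classical random walk on the giant component mixes in time $O((\log n/d)^2)$ [7]. Theorem 1 shows that the worst-case quantum mixing time is at least exponential in this quantity.

Our results concern the continuous-time walk, and Theorem 1 concerns the worst starting node. The exponent $C$ in Theorem 2 is large and has not been optimized. We prove no upper bound for $d<C_0\sqrt{\log n}$. In particular, it remains open whether $n^{\Theta(\log n)}$ is the exact order at constant degree.

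---

# Supplemental Material

Throughout, $n$ is large, $V$ is the set of nodes, $e_x$ is the basis vector at $x$, and $\|\cdot\|$ is the Euclidean norm.

## I. Derivation of the lower bound on the mixing time

To attach a *claw* to a node $s$ is to give $s$ a new neighbour carrying three leaves. To attach a *resonator* is to give $s$ a new neighbour carrying one leaf.

The tree $\mathcal T_k$ consists of a path $s_0,\dots,s_{2k}$ with root $r=s_{2k}$, together with:

- one leaf and one claw at $s_0$;
- three claws at each of $s_1,\dots,s_k$;
- one resonator at each of $s_{k+1},\dots,s_{2k}$.

It has $16k+6$ nodes and maximum degree $5$.

**Lemma 3.** *For large $k$, the tree $\mathcal T_k$ has a simple eigenvalue $\alpha$ whose unit eigenvector $\psi$ satisfies $|\psi(s_0)|\ge c_0$ and $0<|\psi(r)|\le2^{-k(k-3)}$. Here $c_0>0$ is absolute.*

**Proof.** Take an eigenvector with eigenvalue $\lambda\neq1$ near $1$. Write $\psi_i=\psi(s_i)$ and $\psi_{-1}=\psi_{2k+1}=0$. The entries on the attachments are determined by the $\psi_i$. Eliminating them gives $\psi_{i-1}+\psi_{i+1}=b_i\psi_i$, where
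$$b_0=\lambda-\frac1\lambda-\frac{\lambda}{\lambda^2-3},\qquad b_i=\begin{cases}\lambda-\dfrac{3\lambda}{\lambda^2-3},&1\le i\le k,\\[2mm] \lambda-\dfrac{\lambda}{\lambda^2-1},&k<i\le2k.\end{cases}$$
Thus $\lambda$ is simple and $\psi_{2k}\ne0$.

The number $1$ is not an eigenvalue. At $\lambda=1$ the equations for $i\le k$ remain valid, with $b_0=1/2$ and $b_i=5/2$, so $\psi_i=2^{-i}\psi_0$ for $i\le k+1$. A resonator at $s_i$ forces $\psi_i=0$. Hence all $\psi_i$ vanish, and so do the entries on the leaf and claws. The equation at each $s_i$ with $i>k$ then makes its resonator vanish.

Define $u(s_i)=2^{-i}$ for $i\le k$. Put $u=1$ on the leaf at $s_0$, $u=-2^{-i-1}$ on the claws at $s_i$, and $u=0$ elsewhere. The eigenvalue equation at $\lambda=1$ fails only at $s_k$ and $s_{k+1}$, by $2^{-k-1}$ and $2^{-k}$. Since $\|u\|\ge1$, there is an eigenvalue $\alpha$ with $0<|\alpha-1|\le2^{1-k}$.

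At $\lambda=\alpha$ we have $|b_i|\ge2.4$ for $1\le i\le k$ and $|b_i|\ge2^{k-3}+1$ for $i>k$. Backward induction from the root gives $|\psi_{i-1}|\ge(|b_i|-1)|\psi_i|$. This proves the bound on $\psi(r)$ and shows that $|\psi_i|\le1.4^{-i}|\psi_0|$.

The entries on a leaf or claw at $s_i$ are $O(|\psi_i|)$. Those on a resonator are $O(|\psi_{i-1}|)$, by the equation at $s_i$. Therefore $1=\|\psi\|=O(|\psi_0|)$. ∎

Let $\mathcal R_k$ consist of an edge $o_1o_2$ and three copies of $\mathcal T_k$. The roots of the first two are joined to $o_1$, and the root of the third to $o_2$.

**Lemma 4.** *Let $k$ be large and $d\ge1$. Suppose a network contains $\mathcal R_k$ as an induced subgraph in which only $o_2$ has outside neighbours. Let $x$ be the node $s_0$ of the first copy. Then $\Delta_{\min}=O(2^{-k(k-3)})$ and $T_{\rm mix}(|x\rangle,c_0^4/16)=\Omega(2^{k(k-3)})$.*

**Proof.** Let $\psi^1,\psi^2$ be $\psi$ placed on the first two copies, and put $\psi^\pm=(\psi^1\pm\psi^2)/\sqrt2$. Then
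$$(A-\alpha)\psi^-=0,\qquad\|(A-\alpha)\psi^+\|=\sqrt2\,|\psi(r)|.$$

We claim that $\psi^+\perp\ker(A-\alpha)$. Let $A\phi=\alpha\phi$. On a copy joined to $o_i$, the restriction of $\phi$ satisfies $(A_{\mathcal T_k}-\alpha)\phi=-\phi(o_i)e_r$. Pairing with $\psi$ gives $\phi(o_1)=\phi(o_2)=0$. So $\phi$ is a multiple of $\psi$ on each copy. The equation at $o_1$ says that the first two multiples sum to zero, which proves the claim.

Put $\eta=8|\psi(r)|/c_0$, and let $\Pi$ project onto the eigenvalues with $0<|\lambda-\alpha|\le\eta$. By the claim, $\|\psi^+-\Pi\psi^+\|\le\sqrt2c_0/8$. Hence
$$\|\Pi e_x\|\ge|(\Pi\psi^+)(x)|\ge c_0/2 .$$
The weights $q_\lambda=\|\Pi_\lambda e_x\|^2$ therefore sum to at least $c_0^2/4$ over these eigenvalues. The eigenvector $\psi^-$ gives $q_\alpha\ge c_0^2/2$. In particular, $\Delta_{\min}\le\eta$.

Write $\operatorname{sinc}z=\sin z/z$. The return probability satisfies $P_x(T)-P_x(\infty)=\sum_{\lambda\ne\lambda'}q_\lambda q_{\lambda'}\operatorname{sinc}(T(\lambda-\lambda')/d)$. A further average makes all terms nonnegative. With $S=d/\eta$,
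$$\frac2{S^2}\int_0^ST\,[P_x(T)-P_x(\infty)]\,dT=\sum_{\lambda\ne\lambda'}q_\lambda q_{\lambda'}\operatorname{sinc}^2\frac{S(\lambda-\lambda')}{2d}\ge\frac{c_0^4}8 .$$
The left side is at most $\epsilon+(T_{\rm mix}/S)^2$. For $\epsilon=c_0^4/16$ this gives $T_{\rm mix}\ge c_0^2S/4$. ∎

**Proof of Theorem 1.** Let $k=\lfloor c_1\log n/d\rfloor$, which tends to infinity, and let $t=48k+20$ be the size of $\mathcal R_k$. Write the network as a union of independent copies of $G(n,p_1)$ and $G(n,p_2)$, where $p_2=1/(tn)$. Then $np_1\ge3/2$, so the first network whp has a component of linear size.

Let $X$ count its components isomorphic to $\mathcal R_k$. This tree has bounded degree, and hence $e^{O(t)}$ automorphisms. For small $c_1$,
$$\mathbb EX\ge e^{-O(t)}n^tp_1^{t-1}(1-p)^{tn}\ge ne^{-O(dt)}\ge\sqrt n .$$
Also $\mathbb EX(X-1)\le(1-p_1)^{-t^2}(\mathbb EX)^2$. By Chebyshev's inequality, we can whp select $\lfloor n^{1/4}\rfloor$ such components.

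Whp the second network has no edge between two selected nodes. Independently for each selected component, with probability $\Omega(1/t)$, it adds exactly one edge to an unselected node, and that edge joins $o_2$ to the large component. So whp this happens at least once, and Lemma 4 applies. ∎

## II. Properties of sparse Erdős–Rényi networks

For $\log^{10}n\le d\le n/2$, Lopatto and Luh prove that each consecutive gap is below $n^{-4}$ with probability $o(1/n)$. This is [4, Theorem 2.6] with their parameters $\nu=1$, $\alpha=\log^{-5/4}n$ and $\delta=n^{-2}$. It gives Theorem 2 in that range. We may therefore assume
$$C_0\sqrt{\log n}\le d\le\log^{10}n,\qquad C_0\ge20 .$$
Note that $\log n\le d^2$. Implied constants do not depend on $C_0$. Set
$$D=\log^{11}n,\quad m=\Big\lceil\frac{20\log n}d\Big\rceil,\quad\theta=\frac{20\log d}d,\quad b=1000,\quad N=\lfloor n/b\rfloor,$$
and $\chi(f)=\frac12\min(\sqrt d\,f,\,1-f)$.

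A node is *low* if its degree is below $d/2$, and *high* otherwise. A *partition* is a sequence of disjoint sets $P_1,\dots,P_b$ of $N$ nodes each. The results of Secs. II and III also hold, with the same proofs, after one fixed node is deleted.

**Lemma 5.** *Whp the following hold.*

1. *All degrees are at most $D$, and at most $ne^{-d/20}$ nodes are low. At most $n^{2/3}$ cycles have length at most $\log n/(2\log d)$.*
2. *Every connected subgraph with at most $3m+2$ nodes has at most one cycle and fewer than $m$ low nodes.*
3. *Every set of $t\le n/d^4$ nodes spans at most $3t/2$ edges.*
4. *If $|J|\ge\theta n$, at most $\theta n$ nodes outside $J$ have fewer than $p|J|/2$ neighbours in $J$. Every set of $\lceil\theta n\rceil$ nodes meets at most $2\theta dn$ edges.*
5. *For at least half of all partitions, and all $i\ne i'$, every set of $fN$ nodes in $P_i$ has at least $(f+\chi(f)-\log^{-2}n)N$ neighbours in $P_{i'}$.*

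**Proof.** (1) Use the Chernoff and Markov inequalities. A node is low with probability at most $e^{-d/10}$, and the expected number of $t$-cycles is at most $d^t$.

(2) The expected number of subtrees with $t$ nodes is at most $n(ed)^t$. Two further edges cost a factor $t^4p^2$. Requiring $m$ of the nodes to have fewer than $d/2$ outside neighbours costs a factor $2^te^{-dm/10}$. Both resulting sums over $t\le3m+2$ are $o(1)$.

(3) The failure probability is at most $\sum_t\binom nt(etp/3)^{3t/2}\le\sum_{t\ge1}O(d^{-1/2})^t$.

(4) Fix $J$ and a disjoint set of $\lceil\theta n\rceil$ nodes. They are joined by at most half the expected number of edges with probability at most $e^{-\theta d|J|/8}=d^{-5|J|/2}$. For each size $|J|$ there are at most $d^{2|J|}$ such pairs. The second claim fails for a given set with probability at most $e^{-\theta dn/4}=o(2^{-n})$.

(5) By Markov's inequality, it suffices to show that a fixed partition works whp. A failure gives sets $S\subset P_i$ and $S'\subset P_{i'}$ with no edge between them, of sizes $fN$ and $\lceil uN\rceil$, where $u=1-f-\chi(f)+\log^{-2}n$. Necessarily $f\ge d^{-5}$ and $u\ge\max\{(1-f)/2,\,d^{-4}\}$.

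The number of such pairs is $\exp O(\sqrt d\,fN\log d)$ if $f\le1/2$, and $\exp O(uN\log d)$ otherwise. Each has probability at most $e^{-pN^2fu}$, which dominates in both cases. ∎

Next we record anticoncentration bounds for one row of $A$. Fix $\omega>0$, and let $Q(X)$ be the largest probability that $X$ lies in an interval of length $\omega$. We use two classical facts about independent variables.

- The Kolmogorov–Rogozin inequality [8] states that $Q(\sum X_i)=O([\sum(1-Q(X_i))]^{-1/2})$.
- Kesten's inequality [9] states that $Q(X_1+\dots+X_k)=O(Q(X_1)/\sqrt k)$ for identically distributed variables with $Q(X_1)\le1/2$. It was applied to eigenvalue spacings in [5].

**Lemma 6.** *Let $\xi_y$ be independent Bernoulli$(p)$ variables, let $\Sigma=\sum\xi_ya_y$ with $a_y$ real, and let $I$ be an interval of length $\omega$. Let $J$ be a set of indices such that each interval of length $\omega$ contains $a_y$ for at most $s$ indices $y\in J$. Put $\xi(J)=\sum_{y\in J}\xi_y$.*

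*(a) For every decreasing event $\mathcal E$, $\ \mathbb P(\Sigma\in I,\ \xi(J)\ge1,\ \mathcal E)\le2ps\,\mathbb P(\mathcal E)$.*

*(b) If $|J|\ge\max(2s,D^2)$, then $\mathbb P(\Sigma\in I,\ k\le\xi(J)\le D)=O\big(s/(|J|\sqrt k)\big)$.*

*(c) If $|a_y|>\omega$ for $t$ indices, then $\mathbb P(\Sigma\in I)$ is $O(1/\sqrt{pt})$ and is at most $1-c\min(pt,1)$.*

**Proof.** (a) Changing $\xi_y$ from $1$ to $0$ gives $\mathbb P(\Sigma\in I,\xi_y=1,\mathcal E)\le2p\,\mathbb P(a_y\in I-\Sigma,\mathcal E)$. Sum over $y\in J$.

(b) Condition on $\xi(J)$ and on the variables outside $J$. The selected indices are independent uniform elements of $J$, conditioned to be distinct. That condition has probability at least $1/2$. Apply Kesten's inequality.

(c) The first bound is the Kolmogorov–Rogozin inequality. For the second, keep $\min(t,\lfloor1/p\rfloor)$ of these indices and condition on all others. If selecting none of them puts $\Sigma$ in $I$, then selecting exactly one does not. Each of these two events has probability at least $c\min(pt,1)$. ∎

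Let $\mathcal A$ be the set of eigenvalues of connected graphs with at most $m$ nodes and at most one cycle. There are $e^{O(m)}$ such graphs up to isomorphism, so $|\mathcal A|\le e^{O(m)}$.

**Lemma 7.** *Let $C_0$ be large and assume the conclusions of Lemma 5.*

*(a) Distinct elements of $\mathcal A$ differ by at least $1/n$.*

*(b) The subgraph induced by the low nodes has all its eigenvalues in $\mathcal A$.*

*(c) A unit eigenvector $v$ of $A$ with eigenvalue $\lambda\notin\mathcal A$ has $|v(x)|\ge1/n$ at some high node $x$.*

**Proof.** (a) We use Mahler's discriminant argument (see [6]). Two elements $\alpha\ne\alpha'$ of $\mathcal A$ are eigenvalues of one graph with at most $2m$ nodes and $2m$ edges. Its distinct eigenvalues $\alpha_i$ are the roots of a monic integer polynomial, and $\sum|\alpha_i|\le3m$. Hence
$$1\le\prod_{i<j}|\alpha_i-\alpha_j|\le|\alpha-\alpha'|\prod_i(1+|\alpha_i|)^{2m}\le|\alpha-\alpha'|e^{6m^2}\le n|\alpha-\alpha'| .$$

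(b) Link two low nodes if their distance is at most $2$, and call the resulting classes *clusters*. By Lemma 5(2), a cluster has fewer than $m$ nodes, and each component it induces has at most one cycle.

(c) Let $\eta$ be the maximum of $|v|$ over high nodes. For a cluster $K$, let $A_K$ be its adjacency matrix. Let $F$ be the block of $A$ with columns in $K$ and rows at the high neighbours of $K$. Those neighbours have no low neighbour outside $K$. So the eigenvalue equation bounds every entry of $(A_K-\lambda)v_K$ and of $Fv_K$ by $2D\eta$.

Stack $F,FA_K,\dots,FA_K^{m-1}$ into an integer matrix $W$. The preceding bounds give $\|Wv_K\|\le D^{O(m)}\eta$.

By the Cayley–Hamilton theorem, $\ker W$ is invariant under $A_K$. It is annihilated by $F$, so it is spanned by eigenvectors of $A$ with eigenvalues in $\mathcal A$. Thus $v_K\perp\ker W$.

The product of the nonzero eigenvalues of $W^TW$ is a positive integer, so each is at least $1/\det(1+W^TW)$. The eigenvalues $\alpha_i$ of $A_K$ satisfy $\sum\alpha_i^2\le2m$. Hadamard's inequality in an eigenbasis of $A_K$ gives
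$$\det(1+W^TW)\le\prod_i2mD^2\max(1,|\alpha_i|)^{2m}\le D^{O(m)}e^{2m^2}.$$
Therefore $\|v_K\|^2\le D^{O(m)}e^{2m^2}\eta^2\le n\eta^2$. Summing over clusters and high nodes gives $1\le n^2\eta^2$. ∎

## III. Entries of approximate eigenvectors

A node $y$ is *$\delta$-crowded* for a vector $w$ if more than $e^{\sqrt d}$ nodes $z$ satisfy $|w(z)-w(y)|\le\delta$.

**Lemma 8.** *There is an absolute $\gamma>0$ such that, for every fixed $B\ge1$, the following holds whp with $\delta=n^{-B-1000}$. Let $|\lambda|\le D$, and let $w$ be any real vector such that*

- *$\|w\|_\infty\le1$, and $|w(x)|\ge n^{-B}$ at some high node;*
- *$|((A-\lambda)w)(x)|\le\delta$ at all but at most two nodes $x$.*

*Then $w$ has at least $\gamma n$ entries that are pairwise more than $\delta$ apart, and at most $d^{-1/3}n$ nodes are $\delta$-crowded for $w$.*

The proof compares the cost of describing a rounding of $w$ with the probability that it satisfies the eigenvalue equation. Backhausz and Szegedy [10] used entropy comparisons of this kind for random regular graphs. Step 1 is related to the treatment of compressible vectors by Basak and Rudelson [11].

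**Proof.** Assume the conclusions of Lemma 5, and replace $w$ by $w/3$. Let $L$ be the least odd integer above $\log^{12}n$, so that $\log L\le25\log d$. Put
$$a_j=\lfloor L^jw+1/2\rfloor .$$
Call the level sets of $a_j$ the *cells* at scale $j$. We have $a_0=0$, and $a_{j+1}$ is obtained from $a_j$ by appending one balanced base-$L$ digit. In particular, $a_{j+1}$ determines $a_0,\dots,a_j$.

We use only scales with $L^j\le n^{B+900}$. Let $\tilde\lambda$ be $\lambda$ rounded to a multiple of $n^{-B-900}$. Then
$$|((A-\tilde\lambda)a_j)(x)|\le D+2\quad\text{at all but two nodes }x.\tag{S1}$$
There are $n^{O(1)}$ choices of $j$, $\tilde\lambda$ and the two exceptional nodes. This factor is negligible in every union bound below. We apply Lemma 6 with $\omega=2D+4<L/2$.

*Step 1: the support grows.* Let $S_j$ be the set of high nodes in the support of $a_j$. These sets increase with $j$. We show by induction that
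$$|S_{j+1}|\ge\min\big(d^{1/4}|S_j|,\ n/\sqrt d\big).\tag{S2}$$

First suppose $|S_j|\le n/d^5$, and let $x\in S_j$. By Lemma 5(2), fewer than $m$ low nodes lie within distance $2$ of $x$, and each shares at most two neighbours with $x$. So $x$ has at least $d/2-3m-2\ge d/4$ nonexceptional neighbours $y$ such that $y$ and all its neighbours are high.

Since $L>2D+2$, the equation for $w$ at such a $y$ shows that $y$, or a neighbour of $y$ other than $x$, lies in $S_{j+1}$. Thus $y\in S_{j+1}\cup S'$, where $S'$ is the set of nodes outside $S_{j+1}$ with at least two neighbours in it.

If $5|S_{j+1}|>n/d^4$, then (S2) holds. Otherwise Lemma 5(3) gives $|S'|\le4|S_{j+1}|$, and then shows that $S_{j+1}\cup S'$ spans at most $7.5|S_{j+1}|$ edges. Counting the pairs $(x,y)$ gives $d|S_j|/4\le15|S_{j+1}|$, which implies (S2).

Now suppose $|S_j|=\beta n$ with $\beta>d^{-5}$, and that $|S_{j+1}|<\beta'n$, where $\beta'=\min(d^{1/4}\beta,d^{-1/2})$. By the induction hypothesis and Lemma 5(1), the entries of $a_{j+1}$ have in total
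$$\sum_{i\le j+1}|\operatorname{supp}a_i|\le4\beta'n$$
digits. There are $\exp O(\beta'n\log d)$ integer vectors with this property.

Moreover, $a_{j+1}$ exceeds $L/2$ in modulus on a set of $\beta n$ nodes. For a fixed such vector, apply Lemma 6(c) to the edges from each other node into this set. These edge sets are disjoint, so (S1) has probability at most $\exp[-cn\min(d\beta,1)]$. Since $\beta'\log d=o(\min(d\beta,1))$, whp no such vector satisfies (S1), for any $\beta$. This proves (S2).

Let $j_0$ be the first scale with $|S_j|\ge n/\sqrt d$. The set $S_j$ is nonempty once $L^j\ge3n^B$, so (S2) gives $L^{j_0}\le n^{B+101}$.

*Step 2: a counting inequality.* Let $n\mu_j$ be the number of cells at scale $j$, and define
$$M_j=\sum_{i\le j}\mu_i,\qquad h_j(y)=\log\frac n{|\text{cell of }y\text{ at scale }j|},\qquad H_j=\frac1n\sum_yh_j(y).$$
Then $0\le H_j\le\log n$ and $H_{j+1}\le H_j+\log L$. By (S2) and Lemma 5(1), $M_{j_0-1}=o(1)$.

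Fix $j\ge j_0$. Write $a=a_{j+1}$ and $h=h_j$, and put
$$\kappa(a)=H_{j+1}+2M_{j+1}\log L .$$
The cells at scales $0,\dots,j+1$ form a rooted subtree of the $L$-ary tree with $s=nM_{j+1}$ vertices. There are at most $(eL)^s$ such subtrees. There are then at most $2^n$ choices for the sizes of the final cells, and at most $e^{nH_{j+1}}$ ways to fill them. Hence
$$\sum_ae^{-n\kappa(a)}\le2^n.\tag{S3}$$

Consider the following data:

- labels $\ell:V\to\{0,\dots,\lceil\log n\rceil\}$ that are positive on at least $n/(b\sqrt d)$ nodes of $\operatorname{supp}a_j$;
- a set $J$ of at least $n/(2b^2)$ nodes with positive labels;
- a set $Y$ of nodes with label $0$, each having at least $\sqrt d$ neighbours in $J$.

Put $h^*=\min_Jh$. For $x\notin Y$, let $t_x$ be the maximum of $\lfloor h(y)\rfloor$ over neighbours $y$ of $x$ with $\ell(y)>\ell(x)$. Set $t_x=0$ if there is none. We claim that whp, for every $a$ satisfying (S1) and all such data,
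$$\sum_{x\notin Y}(t_x-6\log d)+|Y|\big(h^*+\tfrac15\log d\big)\le n\kappa(a)+5n.\tag{S4}$$

To prove this, fix $a,\ell,J,Y$ and the numbers $t_x$. Order the nodes by increasing label, and at each node in turn reveal its edges to later nodes. We bound the conditional probability that a nonexceptional node $x$ satisfies (S1) and has the neighbours required of it.

An interval of length $\omega$ contains values of $a$ from at most two cells of scale $j$. It therefore contains $a(y)$ for at most $2ne^{-t}$ nodes with $h(y)\ge t$.

For $x\notin Y$, Lemma 6(a) gives the bound $4de^{-t_x}$, which is trivially valid if $t_x=0$. For $x\in Y$, the bound is $O(e^{-h^*}d^{-1/4})\le e^{-h^*}d^{-1/5}$. This follows from Lemma 6(b) if $4ne^{-h^*}\le|J|$. Otherwise $e^{h^*}<8b^2$, and it follows from Lemma 6(c).

Each $x\notin Y$ has at most $(\log n+2)^2\le d^5/4$ choices of $(\ell(x),t_x)$. For given $a,J,Y$, a violation of (S4) thus has probability at most $n^{O(1)}e^{-n\kappa(a)-5n}$. There are at most $4^n$ pairs $J,Y$, so (S3) proves the claim.

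*Step 3: choosing the labels.* Let $f(t)$ be the fraction of nodes with $h>t$. Choose a partition satisfying Lemma 5(5) in which $\operatorname{supp}a_j$ and every set $\{h>t\}$ have their overall density in each part, up to an error $n^{-1/3}$. This is possible because, by Hoeffding's inequality, almost all partitions have the latter property. The average of $h$ on each part is then $H_j+o(1)$.

By Hall's theorem, any two parts are joined by a matching that misses at most $N/\log^2n$ nodes of each. Take such matchings directed as $P_1\to P_2\to P_3\to P_1$. They divide $U=P_1\cup P_2\cup P_3$ into directed paths and cycles. By Lemma 5(1), there are at most $n^{2/3}+6N\log d/\log n$ cycles.

Delete one arc from each cycle, and then every $\lceil\log n\rceil$-th arc along each path. Label each node of $U$ by its position along its path, and give all other nodes label $0$. All but $3N(2\log d+2)/\log n$ nodes of $U$ are heads of remaining arcs. Therefore
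$$\sum_{x\in U}t_x\ge3N\big(H_j-2\log d-O(1)\big).\tag{S5}$$

Let $J$ consist of the $\lceil N/b\rceil$ nodes of $P_1$ with the largest $h$. We apply (S4) twice.

First take $Y=\emptyset$. Apply Lemma 5(5) to the sets $P_1\cap\{h>t\}$ and integrate over $t$. For $i\ge4$ this gives
$$\sum_{x\in P_i}t_x\ge N\Big(H_j+\int_0^{\log n}\chi(f(t))\,dt-O(1)\Big).$$
Together with (S4) and (S5),
$$\kappa(a)\ge H_j+\frac12\int_0^{\log n}\chi(f(t))\,dt-O(\log d).\tag{S6}$$

Next take matchings $\pi$ as above from each $P_i$, $i\ge4$, to $P_1$. Let $Y$ consist of the matched nodes $x\notin U$ that have $\pi(x)\notin J$ and at least $\sqrt d$ neighbours in $J$. By Lemma 5(4), $|V\setminus Y|\le5n/b$.

For $x\in Y$ we have $h^*\ge h(\pi(x))$. For the other matched nodes outside $U$ we have $t_x\ge h(\pi(x))-1$. On each $P_i$ with $i\ge4$, the numbers $h(\pi(x))$ sum to at least $N(H_j-o(1))$. Hence (S4) and (S5) give
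$$\kappa(a)\ge H_j+\Big[\frac15\Big(1-\frac5b\Big)-\frac{30}b-\frac6b\Big]\log d-O(1)\ge H_j+\frac{\log d}{10}.\tag{S7}$$

*Step 4: iteration over scales.* Let $j_1\ge j_0$ be the first scale with $M_j>10^{-3}$. Before it is reached, (S7) gives
$$H_{j+1}\ge H_j+\tfrac1{20}\log d\qquad(j_0\le j\le j_1-2).\tag{S8}$$
Since $H_j\le\log n$, the scale $j_1$ exists and $L^{j_1+1}\le n^{B+602}$.

For $j_0\le j\le j_1$ we have $M_{j+1}\le3$, so $\kappa(a_{j+1})\le H_j+O(\log d)$. By (S6), $\int\chi(f(t))\,dt=O(\log d)$.

Suppose also that $\mu_j\ge\log^{-2}n$. At least half the cells have at most $2/\mu_j$ nodes, so $f(t)\ge\mu_j/2$ for $t<\log n-3\log\log n$. On this range, $\chi(f)\ge\frac14\min(\sqrt d\,\mu_j,1)(1-f)$. Since $\int_0^{\log n}(1-f)\,dt=\log n-H_j$, we obtain
$$\min(\sqrt d\,\mu_j,1)\,(\log n-H_j)\le C_1\log d,\tag{S9}$$
with $C_1$ absolute.

By (S8), $\log n-H_j\ge(j_1-1-j)(\log d)/20$. So for $j\ge j_0$ with $j_1-1-j>20C_1$,
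$$\mu_j\le\frac1{\log^2n}+\frac{20C_1}{\sqrt d\,(j_1-1-j)} .$$
These scales, and those below $j_0$, contribute $o(1)$ to $M_{j_1}>10^{-3}$. At most $20C_1+2$ scales remain, and $\mu_j$ is nondecreasing. Hence $\mu_{j_1}\ge2\gamma$ for an absolute $\gamma>0$. Taking one node from every second cell gives the separated entries.

Finally, (S9) now gives $\log n-H_{j_1}=O(\log d)$. By Markov's inequality, cells with more than $e^{\sqrt d}/3$ nodes contain $O(n\log d/\sqrt d)$ nodes in total. A crowded node lies in such a cell or in a smaller cell adjacent to one. So the number of crowded nodes is at most three times this total, which is below $d^{-1/3}n$. ∎

## IV. Correlation between edges and eigenvectors

Lemma 8 allows a small set of crowded nodes, and that set will depend on which node we delete. We must exclude the possibility that most nodes have all their neighbours in their own crowded set.

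The next proof uses the least structured subset of coordinates, following Vershynin [12]. It also uses the double counting of Ferber, Jain, Luh and Samotij [13].

**Lemma 9.** *Fix $B\ge1$ and $\eta>0$, and let $C_0$ be large in terms of them. To each $a:V\to\mathbb Z^2$ with $\|a\|_\infty\le n^B$, assign a deterministic set $R(a)$ of at most $d^{-1/3}n^2$ pairs of nodes. Whp, every such $a$ with $\|(A-\lambda)a\|_\infty\le D+1$ for some $|\lambda|\le D$ has at most $\eta dn$ edges of the network in $R(a)$.*

**Proof.** Rounding $\lambda$ leaves $n^{O(1)}$ values and changes $D+1$ to $D+2$. Put $t=\lceil\theta n\rceil$ and $k=\lceil4B+2\rceil$. For $S\subset V$, let $r(S)$ be the fraction of $2k$-tuples of distinct nodes of $S$ that satisfy
$$a(y_1)+\dots+a(y_k)=a(y_{k+1})+\dots+a(y_{2k}).\tag{S10}$$
Let $J=J(a)$ minimize $r$ among sets of size $t$, and put $\rho(a)=r(J)$. By averaging, $r(S)\ge\rho(a)$ whenever $|S|\ge t$.

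*Counting vectors.* Starting from $V$, repeatedly choose a uniform tuple of $2k$ distinct remaining nodes and delete its first node, until $t$ nodes remain. If $\rho(a)\ge\rho$, all chosen tuples satisfy (S10) with probability at least $\rho^{n-t}$. For any fixed outcome, these relations determine $a$ from its values on the last $t$ nodes. Hence
$$\#\{a:\rho(a)\ge\rho\}\le n^{(2B+1)t}\rho^{-(n-t)}.\tag{S11}$$

*Probability for one vector.* Let $\varphi$ be the characteristic function of $a(y)$ for uniform $y\in J$, and let $q=\int|\varphi|^{2k}$ over the normalized torus. This is the probability of (S10) for independent uniform nodes of $J$. By the Cauchy–Schwarz inequality, $q\ge n^{-2B-1}$.

By Hölder's inequality, tuples with a repeated node contribute at most
$$\frac{2k^2}t\int|\varphi|^{2k-2}\le\frac{2k^2}t\,q^{1-1/k}\le\frac q2 .$$
Thus $q\le2\rho(a)$. A sum of at least $2k$ independent copies of $a(y)$ has all its atoms at most $q$.

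Condition on the edges inside $V\setminus J$. As in Lemma 6(b), a node outside $J$ has between $2k$ and $D$ neighbours in $J$ and satisfies its equation with probability at most $2q(2D+5)^2\le d^{O(1)}\rho(a)$. These events are independent. By Lemma 5(1) and (4), at least $n-2t$ of them must occur.

If $R(a)$ contains more than $\eta dn$ edges, then by Lemma 5(4) at least $\eta dn/2$ of them lie inside $V\setminus J$. This event depends only on the edges on which we conditioned. Its probability is at most
$$(2ed^{-1/3}/\eta)^{\eta dn/2}\le e^{-\eta dn\log d/7}.$$

*Union bound.* Group the vectors into $O(\log n)$ classes $\rho\le\rho(a)<2\rho$, with $\rho\ge n^{-2B-2}$. By (S11), each class contributes at most
$$n^{(2B+1)t}\rho^{-(n-t)}\,2^n\big(d^{O(1)}\rho\big)^{n-2t}e^{-\eta dn\log d/7}\le\exp\Big[(4B+3)t\log n+O(n\log d)-\frac{\eta dn\log d}7\Big].$$
Since $t\log n\le21\,dn\log d/C_0^2$, this is at most $e^{-n}$ for large $C_0$. ∎

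## V. Eigenvalue gaps and quantum mixing time for $G(n,p)$

We first separate $\mathcal A$ from the rest of the spectrum. The proof uses decoupling in the manner of Costello, Tao and Vu [14]. For a node $x$, let $A'$ be the adjacency matrix with $x$ deleted, and let $X$ be the indicator vector of the neighbours of $x$. These are independent.

**Lemma 10.** *For large $C_0$, whp no eigenvalue of $A$ outside $\mathcal A$ lies within $n^{-6000}$ of $\mathcal A$.*

**Proof.** Put $K=n^{1001}$ and $\tau=n^{-4000}$. Given $A'$ and $\alpha\in\mathcal A$, call a vector $X$ *resonant* if some $u$ satisfies
$$\|u\|\le K,\qquad\|(A'-\alpha)u+X\|\le\tau,\qquad|X\cdot u-\alpha|\le\tau .$$

Suppose an eigenvalue outside $\mathcal A$ lies within $n^{-6000}$ of $\alpha$, and let $v$ be a unit eigenvector for it. By Lemma 7(c) and Lemma 8 with $B=1$, at least $\gamma n-2$ nodes have $|v(x)|\ge1/K$. The row of each such node is resonant, with $u$ the restriction of $v/v(x)$. By Markov's inequality, it suffices to show that the row of a fixed node is resonant for some $\alpha$ with probability $o(1)$.

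Fix $\alpha$ and an $A'$ satisfying the conclusions of Lemma 5 and of Lemma 8 with $B=1002$. Let $Z$ have the law of $X$, and let $y,y'$ be independent uniform nodes other than $x$. Every nonzero $0$–$1$ vector is at least $1/(2d)$ times as likely under $Z+e_y$ as under $Z$. By the Cauchy–Schwarz inequality,
$$\mathbb P(X\text{ resonant})\le e^{-d/2}+2d\,\mathbb P(Z+e_y\text{ and }Z+e_{y'}\text{ resonant})^{1/2}.$$

Outside an event of probability $O(1/n+De^{-d/20})$, we have $y\ne y'$, and $y$ and all its neighbours are high. Fix such $y,y'$. If both vectors are resonant for some $Z$, subtracting their witnesses gives a vector $w$ with
$$\|w\|\le2K,\qquad\|(A'-\alpha)w-e_y+e_{y'}\|\le2\tau .$$
Fix one such $w$, depending only on $A',\alpha,y,y'$.

Now take any $Z$ for which $X_1=Z+e_y$ and $X_2=Z+e_{y'}$ have witnesses $u_1,u_2$. Up to errors $O(K\tau)$, we have $X_1\cdot u_1=X_2\cdot u_2$. By symmetry of $A'$, we also have $X_1\cdot u_2=X_2\cdot u_1$. To the same accuracy,
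$$w\cdot(X_1+X_2)=-w\cdot(A'-\alpha)(u_1+u_2)=-(X_1-X_2)\cdot(u_1+u_2)=0 .$$
Thus $Z\cdot w/(2K)$ lies in a fixed interval of length $O(\tau)$.

The equation at $y$ gives $|w|\ge1/(3D)$ at $y$ or at one of its neighbours. Lemma 8 therefore applies to $w/(2K)$ and provides linearly many entries that are pairwise more than $n^{-2002}$ apart. By Lemma 6(a), the interval is hit with probability at most $2p+e^{-\gamma d/2}$.

Altogether, $\mathbb P(X\text{ resonant})\le e^{-cd}+n^{-1/3}$ with $c$ absolute. We have $|\mathcal A|\le e^{O(m)}$, where $m\le20d/C_0^2+1$ and $m=O(\sqrt{\log n})$. So the sum over $\alpha$ is $o(1)$ for large $C_0$. ∎

**Proof of Theorem 2.** Take $B=6002$ in Lemma 8, so that $\delta=n^{-7002}$, and assume the conclusions of the preceding lemmas. Suppose that $A$ has real orthonormal eigenvectors $v,v'$ whose eigenvalues satisfy $0<|\lambda-\lambda'|\le\delta^8$.

*Lemma 8 applies to every unit vector $w$ in their span.* Otherwise $|w|<n^{-B}$ at all high nodes. The restriction of $w$ to the low nodes then has norm at least $1/2$. It satisfies the eigenvalue equation of the induced subgraph with error at most $\delta^8+Dn^{1/2-B}$. By Lemma 7(b), both $\lambda$ and $\lambda'$ lie within $n^{-6000}$ of $\mathcal A$. By Lemma 10 they belong to $\mathcal A$, contradicting Lemma 7(a).

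*Many nodes have an uncrowded neighbour.* Let $V_0$ be the set of high nodes with $|v(x)|\ge\delta$. Then $|V_0|\ge\gamma n/2$. For $x\in V_0$, put
$$w_x=v(x)v'-v'(x)v .$$
This vector vanishes at $x$ and has norm in $[\delta,1]$. By Lemma 8, it has $\gamma n$ entries that are pairwise more than $\delta^2$ apart, and at most $d^{-1/3}n$ nodes are $\delta^2$-crowded for it.

Let $a$ be the integer rounding of $\delta^{-3}(v,v')$, so that $\|(A-\lambda)a\|_\infty\le D+1$. For every $x$, define $\tilde w_x$ by the formula above with $\delta^3a$ in place of $(v,v')$. For $x\in V_0$ we have $\|\tilde w_x-w_x\|_\infty\le3\delta^3$.

Put $\{x,y\}$ in $R(a)$ if $y$ is $(\delta^2/2)$-crowded for $\tilde w_x$ and $\tilde w_x$ has at most $d^{-1/3}n$ such nodes. This rule depends only on $a$. Lemma 9 applies to it with $\eta=\gamma/16$ and an absolute exponent, so the required $C_0$ is absolute.

If every neighbour of $x\in V_0$ is $(\delta^2/4)$-crowded for $w_x$, then all the edges at $x$ lie in $R(a)$, and there are at least $d/2$ of them. By Lemma 9 this happens for at most $\gamma n/4$ nodes. So at least $\gamma n/4$ nodes $x\in V_0$ have a neighbour that is not $(\delta^2/4)$-crowded for $w_x$.

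*Deleting such a node.* By interlacing, $A'$ has an eigenvalue $\nu$ between $\lambda$ and $\lambda'$. Let $\Pi$ be the spectral projector of $A'$ onto $[\nu-\delta^4,\nu+\delta^4]$. Restricting vectors to $V\setminus\{x\}$, we have $\|(A'-\nu)w_x\|\le2\delta^8$ and $v(x)X=(\lambda-A')v$. Hence
$$\|w_x-\Pi w_x\|\le2\delta^4,\qquad\|\Pi X\|\le2\delta^3 .$$

For each pair $(A',\nu)$, fix in advance a unit vector $g$ in the range of $\Pi$ such that
$$|g(y)-g(z)|\ge n^{-3}\|\Pi(e_y-e_z)\|\quad\text{for all }y,z.$$
It exists because a uniform unit vector fails for a given pair $y,z$ with probability $O(n^{-5/2})$. Then
$$|w_x(y)-w_x(z)|\le n^3|g(y)-g(z)|+4\delta^4 .$$

Put $\omega=4\delta^3$. For each of our $\gamma n/4$ nodes, the following event $\mathcal E_x$ therefore holds. For some eigenvalue $\nu$ of $A'$:

- $g$ has $\lceil\gamma n/2\rceil$ entries that are pairwise more than $\omega$ apart;
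- $x$ has degree at most $D$, and has a neighbour that is not $\omega$-crowded for $g$;
- $|g\cdot X|\le\omega/2$.

*The event $\mathcal E_x$ is unlikely.* For a fixed node $x$, condition on $A'$. Fix $\nu$ and a set $\Gamma$ of separated entries of $g$ as in the first condition.

By Lemma 6(b) with $s=1$, the case in which $x$ has at least $\gamma d/4$ neighbours in $\Gamma$ contributes $O(1/(n\sqrt d))$.

Having fewer neighbours in $\Gamma$ is a decreasing event of probability at most $e^{-\gamma d/16}$. Apply Lemma 6(a) to the set of uncrowded nodes, with $s=e^{\sqrt d}$. This case contributes at most $2pe^{\sqrt d-\gamma d/16}=O(1/(n\sqrt d))$.

Summing over $\nu$ gives $\mathbb P(\mathcal E_x)=O(d^{-1/2})$. By Markov's inequality, the probability that $\gamma n/4$ of these events occur is $O(d^{-1/2})=o(1)$.

Thus whp $\Delta_{\min}>\delta^8$. The bound on the mixing time follows from Eq. (1). ∎
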